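\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\QB}{Q_{\mathrm{Bayes}}}
\newcommand{\QP}{Q_{\mathrm{PrO}}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\KLD}{\mathrm{KLD}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Limits on Locating Model Misspecification in Linear Inverse Problems via Predictively Oriented Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictively oriented (PrO) posterior can retain uncertainty in the large data limit when the statistical model is wrong, and \citet{liu} asked how this uncertainty relates to the part of the model that is at fault.
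We study this question for linear inverse problems with Gaussian noise, the logarithmic score, one faulty sensor and many readings per sensor.
For centred faults and for constant biases, in explicit asymptotic regimes, we show that outside an event of vanishing probability the PrO posterior varies to leading order in a single direction.
This direction solves a least-\emph{fourth}-powers problem, whereas the Bayesian error solves a least-squares problem.
The variance in this direction and the optimal predictive risk are found with sharp constants.
For a $D$-dimensional lattice of radius $L$, whose other sensors measure differences between neighbours, the critical dimension is four.
When $D=3$, for example, one biased sensor causes a Bayesian error that decays like the inverse distance, while the PrO standard deviation is at least of order $L^{1/6}$ on a fixed fraction of the lattice, and the PrO marginals concentrate on a wrong value at every site within distance $L^{1/3}$.
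When $D\ge5$, the number of sites at which an error of fixed size has a fixed PrO probability stays bounded.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Once a statistical model has been found to be wrong, the analyst needs to know where it is wrong.
In an inverse problem there are two places to look:
\begin{enumerate}
\item \emph{Data space}: Find the measurements that the fitted model predicts badly.
\item \emph{Parameter space}: Allow the parameter to vary from one observation to the next, and find the coordinates that make use of this freedom.
\end{enumerate}
The second option has become practical through \emph{predictively oriented} (PrO) posteriors \citep{lai,shen,mclatchie}.
These fit a distribution $Q$ on the parameter by scoring the mixture $\int P_\theta\dd Q(\theta)$.
\citet{lai} suggest flagging each coordinate whose variance under $Q$ exceeds a threshold.
\citet{liu} detect misspecification by comparing the PrO posterior $\QP$ with the Bayesian posterior $\QB$, and in a seismic tomography problem they do so using maps of pointwise means and standard deviations.
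They leave open how a local defect of the model produces irreducible uncertainty in the relevant parameters.

Existing theory does not describe these maps.
\citet{mclatchie} prove convergence to the predictively optimal mixing distribution under regularity conditions, \citet{javeed} bound the excess predictive risk, and \citet{gibbs} convert predictive rates into parameter rates under an assumed comparison of the two discrepancies.
These results concern convergence to the optimum.
To our knowledge, the spatial shape of the optimum under a local defect has not been determined.

Here we determine this shape for linear problems with one faulty sensor, and use it to show that \emph{the diagnostic of \citet{liu} cannot in general be upgraded from detecting misspecification to locating it in parameter space}.
The mechanism is simple.
If the prediction for a well-specified sensor is shifted by a small amount $t$, the logarithmic score worsens by order $t^2$.
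If it is shifted by $\pm t$ at random, the cost is only of order $t^4$.
It can therefore be cheap to accommodate one faulty sensor by making a whole region fluctuate.
Our results, all for Gaussian noise and the logarithmic score, are the following:
\begin{itemize}
\item \emph{Centred faults:} We introduce a capacity $\Gamma$ and a profile $h$ through a least-fourth-powers problem.
For a bounded fault with mean zero, when either $\Gamma$ or the fault is small, every distribution with asymptotically optimal risk fluctuates along $h$, after removal of an event of vanishing probability (Theorem~\ref{thm:centred}).
\item \emph{Biased faults:} For a constant bias $b$, when $\Gamma\to0$ and the design satisfies a spreading and a redundancy condition, the optimal risk is asymptotic to $\frac32(b^4\Gamma/2)^{1/3}$.
Every distribution that attains it places almost all of its mass on the faulty sensor's value, and has diverging variance (Theorem~\ref{thm:biased}).
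This can happen while the Bayesian error tends to zero.
\item \emph{A critical dimension:} In a lattice of difference sensors, these faults affect a fixed fraction of the sites in dimensions two and three, and a positive power of their number in dimension four (Theorem~\ref{thm:low}).
With a standard Gaussian prior and a bounded true field, this holds for $\QP$ itself once there are $L^{4+\eta}$ readings per sensor, where $L$ is the radius of the lattice and $\eta>0$.
In higher dimensions the number of affected sites stays bounded (Theorem~\ref{thm:high}).
\end{itemize}

\noindent Section~\ref{sec:methods} states the general results, Section~\ref{sec:examples} applies them, and Section~\ref{sec:discuss} discusses their scope.
The Appendix contains the proofs.

\section{Methods}
\label{sec:methods}

Section~\ref{sec:setup} reduces the study of $\QP$ to a deterministic problem, and Section~\ref{sec:capacity} defines the quantities that describe its solution.
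Sections~\ref{sec:centred} and~\ref{sec:biased} treat the two types of fault.

\subsection{Bayesian and Predictively Oriented Inference with a Faulty Sensor}
\label{sec:setup}

Let $\cX$ be a finite set of \emph{sound} sensors, let $o$ be one further \emph{faulty} sensor, and put $m:=|\cX|+1$.
Each sensor has a vector $a_x\in\R^d$.
We assume that $\{a_x\}_{x\in\cX}$ spans $\R^d$, so that the sound sensors alone identify the parameter, and that $a_o\ne0$.
With $\phi$ the standard normal density, the statistical model is
\[
p_\theta(y|x)=\phi(y-a_x\cdot\theta),\qquad \theta\in\R^d .
\]
Each sensor gives $n$ readings $y_{x,1},\dots,y_{x,n}$, and all readings are independent.
A sound sensor follows the model at a parameter $\theta_\star$.
Each reading of the faulty sensor has an additional independent error $Z\sim\nu$, where the \emph{fault} $\nu\ne\delta_0$ has compact support.
We denote the true law of a reading by $P_\star(\cdot|x)$, and write
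\[
\vartheta:=\theta-\theta_\star,\qquad \xi:=a_o\cdot\vartheta .
\]

\paragraph{Predictively Oriented Posterior}
Throughout, the prior $Q_0$ has a positive continuous density $q_0$.
Let $P_Q(\cdot|x)$ have density $p_Q(y|x):=\int p_\theta(y|x)\dd Q(\theta)$, and let $\KLD$ denote the Kullback--Leibler divergence.
Then
\begin{equation}
\QP:=\argmin_Q\; -\sum_{x\in\cX\cup\{o\}}\sum_{i=1}^n\log p_Q(y_{x,i}|x)+\KLD(Q\|Q_0) \label{eq:pro}
\end{equation}
exists and is unique \citep[Theorem 1]{liu}.
The corresponding predictive risk and its optimal value are
\[
\cR(Q):=\sum_{x\in\cX\cup\{o\}}\KLD\big(P_\star(\cdot|x)\,\|\,P_Q(\cdot|x)\big),\qquad \cR_\star:=\inf_Q\cR(Q).
\]
We will consider sequences of problems, in which $d$, the sensors, $\theta_\star$ and $Q_0$ may all vary, and we suppress the index of the sequence.
Appendix~\ref{app:sample} proves the following:

\begin{theorem}[Reduction to the predictive risk]\label{thm:sample}
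Fix the fault $\nu$.
\begin{enumerate}
\item[(a)] For a fixed problem, $\cR_\star>0$ and $\cR(\QP)\to\cR_\star$ in probability as $n\to\infty$.
\item[(b)] Along a sequence of problems, let the numbers $r\in(0,1]$ satisfy $nr^2\to\infty$ and $n\ge(m/r)^{1+\eta}$ for a fixed $\eta>0$.
Then, for any deterministic sequence of distributions $Q'$,
\[
\cR(\QP)\le(1+o_P(1))\big\{\cR(Q')+n^{-1}\KLD(Q'\|Q_0)\big\}+o_P(r).
\]
\end{enumerate}
\end{theorem}

Call a sequence of distributions $Q$ \emph{near-optimal} if $\cR(Q)/\cR_\star\to1$.
By part (a), $\QP$ is near-optimal in probability whenever $n$ grows fast enough along the sequence.
Our statements about near-optimal sequences then hold for $\QP$ in probability, by passing to almost surely convergent subsequences.
They also cover any other learning rate, regulariser or numerical approximation that attains near-optimal risk.

A tiny mass placed far away can inflate a variance with almost no effect on the risk.
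Upper bounds on moments will therefore refer to a \emph{trimmed version} of $Q$, meaning $\Qt=Q(\cdot\,|S)$ for events $S$ with $Q(S)\to1$.
Since $\mathrm{Var}_Q\ge Q(S)\mathrm{Var}_{\Qt}$, asymptotic lower bounds on standard deviations pass from $\Qt$ to $Q$.

\subsection{Capacities and Profiles}
\label{sec:capacity}

\paragraph{Least Squares}
Let $\Gamma_2$ be the minimum of $\sum_{x\in\cX}(a_x\cdot v)^2$ subject to $a_o\cdot v=1$, attained at $h_2$.
For a fixed problem, as $n\to\infty$, the Bayesian posterior concentrates at the minimiser of $\sum_{x\in\cX}(a_x\cdot\vartheta)^2+(\xi-\E Z)^2$, which is
\begin{equation}
\vartheta_{\mathrm{Bayes}}=\frac{\E Z}{1+\Gamma_2}\,h_2 . \label{eq:bayes}
\end{equation}

\paragraph{Least Fourth Powers}
For $\ell\in\R^d\setminus\{0\}$ define the \emph{capacity}
\begin{equation}
\Gamma(\ell):=\min\Big\{\sum_{x\in\cX}(a_x\cdot v)^4:\ \ell\cdot v=1\Big\}. \label{eq:capacity}
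\end{equation}
Put $\Gamma:=\Gamma(a_o)$, and call the corresponding unique minimiser $h$ the \emph{profile}.
The Lagrange condition for $h$ shows that the weights $j_x:=(a_x\cdot h)^3/\Gamma$ satisfy
\begin{equation}
\sum_{x\in\cX}j_xa_x=a_o,\qquad \|j\|_{4/3}=\Gamma^{-1/4}. \label{eq:current}
\end{equation}
Thus $j$ reconstructs the faulty sensor from the sound ones.

\begin{remark}[Related ideas]
The quartic cost of weak mixing is classical, and underlies the $n^{-1/4}$ rate of \citet{chen}; see also \citet{lindsay}.
On a graph, \eqref{eq:capacity} is the $p$-capacity of nonlinear potential theory with $p=4$ \citep{yamasaki}, and a point of $\Z^D$ has zero $p$-capacity exactly when $p\ge D$ \citep{maeda}.
Related thresholds occur in graph-based learning, where $p$ is chosen by the user \citep{alamgir,elalaoui}.
Our contribution is to show that the PrO objective selects $p=4$, with no restriction on the form or the tails of $Q$, and to identify the resulting distributions.
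\end{remark}

\subsection{Centred Faults}
\label{sec:centred}

Suppose first that the faulty sensor is unbiased but noisier than the model allows.
By \eqref{eq:bayes}, $\QB$ is then consistent.
Appendix~\ref{app:centred} proves the following:

\begin{theorem}[Shape under a centred fault]\label{thm:centred}
Along a sequence of problems, assume that:
\begin{enumerate}
\item[(i)] \emph{Fault:} $\nu$ has mean zero, variance $s$, and support in $[-B,B]$.
\item[(ii)] \emph{Regime:} Either (a) $\nu$ is fixed and $\Gamma\to0$, or (b) $B\to0$ and $\Gamma$ is bounded away from $0$ and $\infty$.
\end{enumerate}
Then $\cR_\star\sim s^2\Gamma/\{4(1+\Gamma)\}$.
Every near-optimal $Q$ has a trimmed version $\Qt$ with $\E_{\Qt}\xi=o(\sqrt s)$, $\E_{\Qt}\xi^2\sim s/(1+\Gamma)$ and, uniformly in $\ell\neq0$,
\[
\|\ell\cdot(\vartheta-\xi h)\|_{L^2(\Qt)}\le o(\sqrt s)\,\{\Gamma/\Gamma(\ell)\}^{1/4}.
\]
In case (a), the law of $\xi$ under $Q$ converges weakly to $\nu$.
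\end{theorem}

\noindent For any functional $\ell$ whose capacity is at least a fixed multiple of $\Gamma$, it follows that
\[
\sd_{\Qt}(\ell\cdot\theta)=\sqrt{s/(1+\Gamma)}\,\big(|\ell\cdot h|+o(1)\big).
\]
The map of standard deviations is thus a picture of $|h|$.
Notice that the PrO objective sees only the one-dimensional laws of the $a_x\cdot\theta$.
The theorem shows that these nevertheless force the joint law to have rank one, to leading order.

\subsection{Biased Faults}
\label{sec:biased}

Now suppose that the faulty sensor has a constant offset $b$.
Shifting $\theta$ to match it has a quadratic cost at the sound sensors.
A mixture can avoid that cost by taking $\vartheta=bh$ with probability $1-\epsilon$, and making a large excursion in the opposite direction with probability $\epsilon$, so that the mean is zero.
The risk of this choice is about $\epsilon+b^4\Gamma/(4\epsilon^2)$.
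Appendix~\ref{app:biased} proves that nothing does better:

\begin{theorem}[Shape under a biased fault]\label{thm:biased}
Along a sequence of problems, assume that:
\begin{enumerate}
\item[(i)] \emph{Fault:} $\nu=\delta_b$ for a fixed $b\ne0$.
\item[(ii)] \emph{Small capacity:} $\Gamma\to0$.
\item[(iii)] \emph{Spreading:} $\|j\|_\infty=O(1)$ and $\Gamma^{1/3}\|j\|_2^2\to0$.
\item[(iv)] \emph{Redundancy:} For each sound $x$, the vector $a_x$ is a linear combination, with coefficients in $[-1,1]$, of the vectors of at most three other sound sensors.
\end{enumerate}
Let $V:=(2b^2/\Gamma)^{1/3}$, so that $V\to\infty$.
Then $\cR_\star\sim3b^2/(2V)$.
Under every near-optimal $Q$ we have $\xi\to b$ in probability.
Moreover, $Q$ has a trimmed version $\Qt$ with $\E_{\Qt}\xi\to0$, $\E_{\Qt}\xi^2\sim V$ and, uniformly in $\ell\ne0$,
\[
\|\ell\cdot(\vartheta-\xi h)\|_{L^2(\Qt)}\le o(\sqrt V)\,\{\Gamma/\Gamma(\ell)\}^{1/4}.
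\]
\end{theorem}

\noindent The usual summaries of $a_o\cdot\theta$ therefore disagree with each other.
The mean under $\Qt$ is asymptotically correct, the standard deviation diverges, and every equal-tailed credible interval of fixed level collapses onto the wrong value.

\begin{remark}[On the assumptions]
By \eqref{eq:current}, the second part of (iii) says that $\sum j_x^2=o(\sum|j_x|^{4/3})$, so the reconstruction of $o$ relies mainly on small weights.
Some such condition is needed.
If $d=1$, $a_o=1$ and there are two sound sensors with $a_x=a\to0$, then the point mass at $\theta_\star+b$ has risk $a^2=o(\Gamma^{1/3})$.
\end{remark}

\section{Analytical Assessment}
\label{sec:examples}

The two posteriors differ most when $\Gamma$ is small and $\Gamma_2$ is not.
We give a scalar illustration first, and then a spatial inverse problem.

\subsection{Many Weak Sensors}

Let $d=1$ and $a_o=1$, and let there be $k$ sound sensors, each with $a_x=k^{-1/3}$.
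Then $\Gamma_2=k^{1/3}$, $\Gamma=k^{-1/3}$ and $j_x=k^{-2/3}$, so Theorem~\ref{thm:biased} applies as $k\to\infty$.
The faulty sensor carries a vanishing share of the Fisher information, and the Bayesian error $b/(1+k^{1/3})$ tends to zero.
Yet every near-optimal $Q$ converges weakly to the point mass at $\theta_\star+b$.

\subsection{Differential Sensor Networks}

Fix $D\ge2$, let $|\cdot|$ be the maximum norm on $\Z^D$, and let $\Lambda:=\{u\in\Z^D:|u|<L\}$ for an integer $L\ge2$.
The unknown is a field $\theta\in\R^\Lambda$, whose values outside $\Lambda$ are known and taken to be zero.
For each lattice edge $e=(u,u')$ that meets $\Lambda$, a sound sensor measures the difference $\nabla_e\theta:=\theta_{u'}-\theta_u$.
The faulty sensor measures $\theta_0$.
Problems of this type arise, for instance, when arrival times across a seismic array are recovered from delays between stations \citep{vandecar}.

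Here $h_2(u)$ is the probability that simple random walk from $u$ hits the origin before leaving $\Lambda$.
It is $O(|u|^{2-D})$ for $D\ge3$, and $O(\log(2L/|u|)/\log L)$ for $D=2$ \citep[Chapter 6]{lawler}.
So the Bayesian error \eqref{eq:bayes} tends to zero at distances of order $L$, in every dimension $D\ge2$.
To describe the PrO posterior, put
\[
\gamma(\rho):=\begin{cases}\rho^{D-4},&D=2,3,\\ \{\log(1+\rho)\}^{-3},&D=4,\end{cases}
\qquad
\rho_L:=\begin{cases}L^{1/3},&D=2,3,\\ \exp\{(\log L)^{1/3}\},&D=4.\end{cases}
\]
Appendix~\ref{app:low} proves the following:

\begin{theorem}[Failure of localisation for $D\le4$]\label{thm:low}
Let $D\in\{2,3,4\}$ and $L\to\infty$.
Then $\Gamma\asymp\gamma(L)$, $0\le h\le1$, and
\begin{equation}
h(u)\ge1-C\{\gamma(L)/\gamma(|u|)\}^{1/4},\qquad u\in\Lambda\setminus\{0\}. \label{eq:hlower}
\end{equation}
Fix $\nu$ and let $Q$ be near-optimal.
In each of the following cases, $Q$ has a trimmed version $\Qt$ with the stated properties.
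\begin{enumerate}
\item[(a)] \emph{Centred fault:} If $\nu$ has mean zero and variance $s$, then $\sd_{\Qt}(\theta_u)=\sqrt s\,\{h(u)+o(1)\}$ uniformly in $u\in\Lambda$.
\item[(b)] \emph{Biased fault:} If $\nu=\delta_b$, then $\sd_{\Qt}(\theta_u)=(2b^2/\Gamma)^{1/6}\{h(u)+o(1)\}$ uniformly in $u\in\Lambda$.
Moreover, for every $\delta>0$,
\[
\max_{|u|\le\rho_L}Q(|\vartheta_u-b|>\delta)\to0 .
\]
\end{enumerate}
In both cases $\QP$ is near-optimal in probability if $Q_0$ is standard Gaussian, $\|\theta_\star\|_\infty\le1$ and $n\ge L^{4+\eta}$ for a fixed $\eta>0$.
\end{theorem}

\noindent The following table summarises the effect of a biased sensor, where $c>0$ is a small constant.
\begin{center}
\begin{tabular}{c|c|c|c}
$D$ & region where $h\ge1/2$ & order of $\sd_{\Qt}(\theta_u)$ there & Bayesian error at $u$\\ \hline
$2$ & $|u|\le cL$ & $L^{1/3}$ & $O(\log(2L/|u|)/\log L)$\\
$3$ & $|u|\le cL$ & $L^{1/6}$ & $O(|u|^{-1})$\\
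$4$ & $|u|\le L^c$ & $(\log L)^{1/2}$ & $O(|u|^{-2})$
\end{tabular}
\end{center}
For $D\le3$, a rule that flags the sites whose PrO variance exceeds a fixed threshold therefore flags a fixed fraction of the lattice.
This holds however small the fixed bias is, although only one of the $m$ sensors is misspecified.

Dimension four is the last in which an unbounded number of sites is affected, in the sense of the next result.
It is proved in Appendix~\ref{app:high}.

\begin{theorem}[Containment for $D\ge5$]\label{thm:high}
Let $D\ge5$.
There is a constant $C$, depending only on $D$, for which the following hold.
\begin{enumerate}
\item[(a)] \emph{Any fault:} $\cR_\star\le\E Z^2/2$, and every distribution $Q$ satisfies
\[
\sum_{u\in\Lambda}\big\{\E_Q\min(\vartheta_u^2,1)\big\}^{2D/(D-4)}\le C\,\cR(Q)^{D/(D-4)} .
\]
If $\nu$ is fixed, $Q_0$ is standard Gaussian, $\|\theta_\star\|_\infty\le1$ and $n\ge L^{D+\eta}$ for a fixed $\eta>0$, then $\cR(\QP)\le\E Z^2/2+o_P(1)$ as $L\to\infty$.
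\item[(b)] \emph{Weak centred fault:} $0\le h(u)\le C|u|^{-(D-4)/(4D)}$ for $u\neq0$.
If $\nu$ is as in Theorem~\ref{thm:centred} with $B\to0$, and $L$ varies arbitrarily, then every near-optimal $Q$ has a trimmed version with $\sd_{\Qt}(\theta_u)=\sqrt{s/(1+\Gamma)}\,\{h(u)+o(1)\}$ uniformly in $u\in\Lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}[Locating the fault in data space]\label{rem:data}
The test statistic of \citet{liu} averages, over the sensors, a squared maximum mean discrepancy (MMD) between the two predictive distributions.
In case (a) of Theorem~\ref{thm:centred}, its individual terms do locate the fault.
The Bayesian predictive has large data limit $P_{\theta_\star}$.
For a fixed Gaussian kernel, MMD is at most the $L^1$ distance, so Pinsker's inequality gives
\[
\sum_{x\in\cX}\mathrm{MMD}^2\big(P_Q(\cdot|x),P_{\theta_\star}(\cdot|x)\big)\le2\cR(Q)\to0
\]
for near-optimal $Q$.
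The term for $o$ tends to $\mathrm{MMD}^2(\phi*\nu,\phi)>0$.
\end{remark}

\begin{remark}[Grouping the readings]\label{rem:group}
One could instead treat a vector of $m$ readings, one from each sensor, as a single observation.
Then $Q$ affects only the projection of this vector onto the range of the design matrix.
The true law of the projection is matched exactly when $\vartheta$ has the law of $Zh_2/(1+\Gamma_2)$, so this law is the optimal $Q$.
Grouping thus restores the least-squares profile.
However, for $\nu=\delta_b$ this optimum is the Bayesian limit \eqref{eq:bayes}, so comparing the two limits no longer reveals the bias.
\end{remark}

\section{Discussion}
\label{sec:discuss}

In the regimes studied here, the PrO posterior places its uncertainty along the perturbation that explains the faulty sensor at the smallest $\ell^4$ cost to the others.
That perturbation can extend far from the fault, even when the influence of the fault on $\QB$ decays with distance.
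In practice, the profile $h$ of a suspect sensor can be computed from the design alone, by solving the convex problem \eqref{eq:capacity}, and compared with the observed map of standard deviations.
Remark~\ref{rem:data} suggests also inspecting the individual terms of the test statistic.

Our analysis has several limits.
It covers one faulty sensor and a linear forward map, so it does not apply directly to the eikonal experiment of \citet{liu}, which also has only one reading per source--receiver pair.
The condition $n\ge L^{4+\eta}$ is shown to be sufficient, but not necessary.
For $D\ge5$ and a fault of fixed strength, we bound the number of affected sites but not their distance from the fault.

\vspace{-2em}
\renewcommand{\refname}{}
\appendix

\section{Proofs}

Appendix~\ref{app:prelim} establishes three inequalities, and the remaining subsections prove the theorems in order.

\paragraph{Additional Notation}
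We centre the readings of sensor $x$ at $a_x\cdot\theta_\star$, and regard $Q$ as the law of $\vartheta$.
Let $G$ be a standard normal variable, and write $\E[Y;S]:=\E[Y1_S]$.
For a distribution $\mu$ on $\R$, put $F(\mu):=\KLD(\phi\|\phi*\mu)$.
Let $F_x$ be the term of $\cR(Q)$ that belongs to sensor $x$.
It is finite, because $-\log(\phi*\mu)$ grows at most quadratically.
For sound $x$, we have $F_x=F(\mu_x)$, where $\mu_x$ is the law of $X_x:=a_x\cdot\vartheta$.

We use two standard facts.
First, $\log z\le z-1$ gives the following form of the Donsker--Varadhan inequality: for densities $p,p'$ and any function $w$ bounded away from $0$ and $\infty$,
\begin{equation}
\KLD(p\|p')\ge\int p\log w+\int p'(1-w). \label{eq:dv}
\end{equation}
Second, for fixed $\mu'$, Pinsker's inequality and characteristic functions give
\begin{equation}
\KLD(\phi*\mu'\|\phi*\mu)\to0\quad\Longrightarrow\quad\mu\to\mu'\text{ weakly}. \label{eq:weak}
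\end{equation}

\subsection{Preliminary Results}
\label{app:prelim}

The first bound is the usual moment comparison for Gaussian mixtures \citep[see e.g.][]{wu}.

\begin{proposition}[Upper bound for one sensor]\label{prop:upper}
Let $\mu,\mu'$ be compactly supported, with mean zero, variances at most $s$, and moments $M_k,M_k'$. Then
\[
\KLD(\phi*\mu'\|\phi*\mu)\le\frac{e^{s/2}}{2}\sum_{k\ge2}\frac{(M_k-M_k')^2}{k!}.
\]
In particular, if $\mu$ has mean zero, variance $s$ and support in $[-B,B]$, then $F(\mu)\le\frac14s^2e^{3B^2/2}$.
\end{proposition}

\begin{proof}
Let $p=\phi*\mu$ and $p'=\phi*\mu'$.
Jensen's inequality gives $p,p'\ge e^{-s/2}\phi$, and Taylor's theorem gives $p'\log(p'/p)-p'+p\le(p-p')^2/\{2\min(p,p')\}$.
Since $\int\phi(y-t)\phi(y-t')/\phi(y)\dd y=e^{tt'}$, we have $\int(p-p')^2/\phi=\sum_k(M_k-M'_k)^2/k!$.
This proves the first claim.
For the second, take $\mu'=\delta_0$ and use $|M_k|\le sB^{k-2}$, $k!\ge2(k-2)!$ and $s\le B^2$.
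\end{proof}

The matching lower bound has to allow arbitrary tails.
It charges separately for the mean, the second moment and the remote mass.

\begin{proposition}[Lower bound for one sensor]\label{prop:lower}
There are absolute constants $C$ and $\tau_0$ with the following property.
Let $X\sim\mu$, let $\tau\ge\tau_0$, and suppose that $F(\mu)\le\tau^{-8}$.
Then $\bar X:=X1_{\{|X|\le\tau\}}$ satisfies
\[
\tfrac12(\E\bar X)^2+\tfrac14(\E\bar X^2)^2+\mathbb{P}(|X|>\tau)\le F(\mu)+C\tau^{-10}.
\]
\end{proposition}

\begin{proof}
For $|\beta|,|\lambda|\le3\tau^{-4}$, put $g(y):=\beta y+\lambda(y^2-1)/2$.
For large $\tau$, we have $|g|\le1/2$ on $[-2\tau,2\tau]$.
Let $w:=1-g$ on $[-\tau/2,\tau/2]$ and $w:=\tau^{-2}$ elsewhere.
We have $\E g(G)=0$, $\E g(G)^2=\beta^2+\lambda^2/2$ and $\E|g(G)|^3=O(\tau^{-12})$.
Gaussian tails beyond $\tau/2$ are smaller than any power of $1/\tau$, so
\[
\E\log w(G)=-\beta^2/2-\lambda^2/4+O(\tau^{-10}).
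\]
If $|t|\le\tau$, the inequality $1-w\ge g1_{[-2\tau,2\tau]}$ gives
\[
\E[1-w(t+G)]\ge\E g(t+G)-\E\big[|g(t+G)|;|G|>\tau\big]\ge\beta t+\lambda t^2/2-O(\tau^{-10}).
\]
If $|t|>\tau$, then $w(t+G)=\tau^{-2}$ unless $|G|>\tau/2$, so $\E[1-w(t+G)]\ge1-2\tau^{-2}$.
Writing $\pi:=\mathbb{P}(|X|>\tau)$, inequality \eqref{eq:dv} now gives
\[
\Big(\beta\,\E\bar X-\frac{\beta^2}{2}\Big)+\Big(\frac\lambda2\,\E\bar X^2-\frac{\lambda^2}{4}\Big)+(1-2\tau^{-2})\pi\le F(\mu)+O(\tau^{-10}).
\]
The choice $\beta=\lambda=0$ shows that $\tau^{-2}\pi=O(\tau^{-10})$.
The choices $(\beta,\lambda)=(\pm2\tau^{-4},0)$ and $(0,2\tau^{-4})$ show that $|\E\bar X|$ and $\E\bar X^2$ are at most $3\tau^{-4}$.
We may therefore take $\beta=\E\bar X$ and $\lambda=\E\bar X^2$, which gives the claim.
\end{proof}

For a square-integrable random vector $\vartheta$, define $\cE(\vartheta):=\sum_{x\in\cX}\{\E(a_x\cdot\vartheta)^2\}^2$.

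\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\xi=a_o\cdot\vartheta$ and $\zeta:=\vartheta-\xi h$. Then, for all $\ell\ne0$,
\[
\cE(\vartheta)\ge\Gamma\,(\E\xi^2)^2+\tfrac13\cE(\zeta),\qquad \|\ell\cdot\zeta\|_{L^2}\le\{\cE(\zeta)/\Gamma(\ell)\}^{1/4}.
\]
\end{proposition}

\begin{proof}
In a Hilbert space,
\begin{equation}
\|f+g\|^4\ge\|f\|^4+4\|f\|^2\langle f,g\rangle+\tfrac13\|g\|^4. \label{eq:convex}
\end{equation}
Indeed, with $c=\langle f,g\rangle$, the left side minus the first two terms on the right equals $2\|f\|^2\|g\|^2+(2c+\|g\|^2)^2$.
This is at least $2c^2+(2c+\|g\|^2)^2\ge\|g\|^4/3$.
Apply \eqref{eq:convex} in $L^2$ with $f=(a_x\cdot h)\xi$ and $g=a_x\cdot\zeta$, and sum over $x$.
By \eqref{eq:current}, the cross terms sum to $4\Gamma\,\E\xi^2\,\E[\xi\,a_o\cdot\zeta]=0$.
This proves the first claim.

As in \eqref{eq:current}, there are weights with $\sum j^\ell_xa_x=\ell$ and $\|j^\ell\|_{4/3}=\Gamma(\ell)^{-1/4}$.
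The second claim follows from $\|\ell\cdot\zeta\|_{L^2}\le\sum|j^\ell_x|\,\|a_x\cdot\zeta\|_{L^2}$ and H\"older's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}

\begin{proof}
Fix $0<\alpha<\min(\eta/4,1/8)$.
Constants in this proof may depend on $\alpha$ and $\nu$.

\smallskip\noindent\textit{Step 1: A derivative bound.}
For a distribution $\mu$, let $g=g_\mu:=\log\{(\phi*\mu)/\phi\}$ and $F=F(\mu)$.
The function $g$ is convex and satisfies $g(y)\le y^2/2$.
Also $F=-\int g\phi=\int(e^g-1-g)\phi$.
Writing $g_\pm:=\max(\pm g,0)$, we obtain $\int g_+^2\phi\le2F$, and hence $\int|g|\phi\le F+2\sqrt{2F}$.
Every differentiable convex function satisfies
\begin{equation}
|g(0)|+|g'(0)|\le C\int_{-1}^1|g| . \label{eq:local}
\end{equation}
As $g$ lies above its tangent at zero, $g_-(y)\le C(\sqrt F+F)(1+|y|)$.
For the positive part, H\"older's inequality gives
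\[
\int g_+^2\phi^{1-3\alpha}\le\Big(\int g_+^2\phi\Big)^{1-4\alpha}\Big(\int g_+^2\phi^{1/4}\Big)^{4\alpha}\le CF^{1-4\alpha}.
\]
Finally, $|g'(y)|\le|g(y-1)|+|g(y)|+|g(y+1)|$ by convexity, and $\phi(y\pm1)^{1-2\alpha}\le C\phi(y)^{1-3\alpha}$.
Therefore
\begin{equation}
\int (g')^2\phi^{1-2\alpha}\le C(F^{1-4\alpha}+F^2). \label{eq:deriv}
\end{equation}

\smallskip\noindent\textit{Step 2: Proof of (b).}
Let $H_x$ and $\hat H_x$ be the true and empirical distribution functions at sensor $x$, and let $\mu_o$ be the law of $\xi$.
Up to a term that does not depend on $Q$, the objective in \eqref{eq:pro} is $n\hat\cR(Q)+\KLD(Q\|Q_0)$, where
\[
\hat\cR(Q):=\cR(Q)-\sum_{x\in\cX\cup\{o\}}\int g_{\mu_x}\dd(\hat H_x-H_x).
\]
Put $\Xi_x^2:=\int(\hat H_x-H_x)^2\phi^{2\alpha-1}$.
Then $\E\Xi_x^2=n^{-1}\int H_x(1-H_x)\phi^{2\alpha-1}\le C/n$.
Integration by parts, the Cauchy--Schwarz inequality and \eqref{eq:deriv} give, simultaneously for all $\mu$,
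\[
\Big|\int g_\mu\dd(\hat H_x-H_x)\Big|\le C\,\Xi_x\{F(\mu)^{1/2-2\alpha}+F(\mu)\}.
\]
At the faulty sensor, the non-negative function $y^2/2-g_{\mu_o}(y)$ has integral at most $C+F_o$ against $\phi*\nu$.
Hence $\int_{-1}^1|g_{\mu_o}|\le C(1+F_o)$.
By Jensen's inequality and \eqref{eq:local}, $F(\mu_o)\le-g_{\mu_o}(0)\le C(1+F_o)$.
With $\Xi^2:=\sum_{x\in\cX}\Xi_x^2=O_P(m/n)$, H\"older's inequality now yields
\[
|\hat\cR-\cR|\le C\,\Xi\,(m^{2\alpha}\cR^{1/2-2\alpha}+\cR)+C\,\Xi_o(1+\cR).
\]
It follows that
\[
\sup_Q\frac{|\hat\cR(Q)-\cR(Q)|}{\cR(Q)+r}=O_P\big(n^{-1/2}(m/r)^{1/2+2\alpha}+n^{-1/2}r^{-1}\big)=o_P(1).
\]
Combining this with $\hat\cR(\QP)\le\hat\cR(Q')+n^{-1}\KLD(Q'\|Q_0)$ proves (b).

\smallskip\noindent\textit{Step 3: Smoothing.}
Suppose that $|a_x\cdot\vartheta|\le K$ for all sensors, almost surely under $Q^\circ$.
Obtain $Q'$ from $Q^\circ$ by adding independent uniform noise on $[-\delta,\delta]^d$, where $\delta\max_x\|a_x\|_1\le1$.
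We have $|\partial_y\log p_{Q^\circ}(y|x)|\le|y|+K$, the risk is convex, and the density of $Q'$ is at most $(2\delta)^{-d}$.
Hence
\begin{equation}
\begin{aligned}
\cR(Q')&\le\cR(Q^\circ)+Cm(1+K)\,\delta\max_x\|a_x\|_1,\\
\KLD(Q'\|Q_0)&\le-d\log(2\delta)-\E_{Q'}\log q_0(\theta).
\end{aligned}\label{eq:smooth}
\end{equation}

\smallskip\noindent\textit{Step 4: Proof of (a).}
Conditioning $Q$ on growing cubes and using monotone convergence shows that $\cR_\star$ is also the infimum over compactly supported distributions.
By \eqref{eq:smooth}, it is the infimum over $Q'$ with $\KLD(Q'\|Q_0)<\infty$.
Part (b) with $r=1$ then gives the convergence.
If $\cR_\star$ were zero, \eqref{eq:weak} would give $X_x\to0$ in probability for all sound $x$ along a minimising sequence, and hence $\xi\to0$.
It would also give $\mu_o\to\nu\ne\delta_0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:centred}}
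\label{app:centred}

\begin{proof}
Let $r:=s^2\Gamma/\{4(1+\Gamma)\}$, which tends to zero in both cases.

\smallskip\noindent\textit{Step 1: Upper bound.}
Let $Q^\circ$ be the law of $cZh$, with $c=1$ in case (a) and $c=(1+\Gamma)^{-1/2}$ in case (b).
We have $|a_x\cdot h|\le\Gamma^{1/4}$ and $B\Gamma^{1/4}\to0$.
By Proposition~\ref{prop:upper}, the sound sensors contribute at most $(1+o(1))c^4s^2\Gamma/4$.
The faulty sensor contributes zero in case (a), and at most $(1-c^2)^2s^2/4+O(s^2B^2)$ in case (b).
Thus $\cR(Q^\circ)\le(1+o(1))r$.

\smallskip\noindent\textit{Step 2: Trimming.}
Let $Q$ be any sequence with $R:=\cR(Q)\le(1+o(1))r$.
It suffices to prove that $R\ge(1-o(1))r$ and that $Q$ has the stated properties.
For sound $x$, put $\tau_x:=(F_x+R/m)^{-1/8}$.
Then $\sum\tau_x^{-8}\le2R$, so $\min_x\tau_x\to\infty$ and $\sum\tau_x^{-10}=o(R)$.
Let
\[
S:=\{|X_x|\le\tau_x\text{ for all }x\in\cX\},\qquad \Qt:=Q(\cdot\,|S),\qquad t:=\E_{\Qt}\xi^2 .
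\]
Summing Proposition~\ref{prop:lower} over the sound sensors gives $Q(S^c)=O(R)$ and, under $\Qt$, $\frac14\cE(\vartheta)\le\sum_{x\in\cX}F_x+o(R)$.
By Proposition~\ref{prop:rigid},
\begin{equation}
F_o+\tfrac14\Gamma t^2+\tfrac1{12}\cE(\zeta)\le(1+o(1))R. \label{eq:master}
\end{equation}

\smallskip\noindent\textit{Step 3: Case (a).}
Here $F_o\to0$, so by \eqref{eq:weak} the law of $\xi$ converges to $\nu$, under both $Q$ and $\Qt$.
Hence $\liminf t\ge s$.
Now \eqref{eq:master} gives $R\sim r$, $t\to s$ and $\cE(\zeta)=o(\Gamma)$.
Uniform integrability gives $\E_{\Qt}\xi\to0$.

\smallskip\noindent\textit{Step 4: Case (b).}
Here $r\asymp s^2$.
Fix $\omega>0$ and put $q(y):=(e^{-\omega^2/2}-\cos\omega y)/\omega^2$.
Then
\[
\E q(z+G)=e^{-\omega^2/2}\,\frac{1-\cos\omega z}{\omega^2},\qquad \E q(G)^2=\frac{(1-e^{-\omega^2})^2}{2\omega^4}\le\frac12 .
\]
As $B\to0$, it follows that $\int q\,(\phi*\nu)=e^{-\omega^2/2}s/2+o(s)$ and $\int q^2(\phi*\nu)\le1/2+o(1)$.
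Since $Q(S^c)=O(s^2)$, we also have $\int q\,(\phi*\mu_o)\le e^{-\omega^2/2}t/2+O(s^2)$.
Apply \eqref{eq:dv} with $w=1+\lambda q$ and $\lambda:=(s-t)_+$.
This gives $F_o\ge\lambda^2(e^{-\omega^2/2}/2-1/4)-o(s^2)$.
As $\omega$ is arbitrary, $F_o\ge\frac14(s-t)_+^2-o(s^2)$.

The function $t\mapsto\frac14\{(s-t)_+^2+\Gamma t^2\}$ is strongly convex, with minimum $r$ at $t_\star:=s/(1+\Gamma)$.
So \eqref{eq:master} gives
\[
r+\tfrac14\Gamma(t-t_\star)^2+\tfrac1{12}\cE(\zeta)\le R+o(s^2).
\]
Hence $R\sim r$, $t\sim t_\star$ and $\cE(\zeta)=o(s^2\Gamma)$.
Pinsker's inequality, applied to the function $\sin y$, gives $|\E_Q\sin\xi-\E\sin Z|=O(\sqrt{F_o})=O(s)$.
Since $|z-\sin z|\le z^2$ and $Q(S^c)=O(s^2)$, we obtain $\E_{\Qt}\xi=O(s)$.

In both cases, the bound on $\ell\cdot\zeta$ follows from the second part of Proposition~\ref{prop:rigid}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:biased}}
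\label{app:biased}

\begin{proof}
Let $r:=3b^2/(2V)\asymp\Gamma^{1/3}$.
For $W>0$,
\begin{equation}
\frac{b^2}{W}+\frac{\Gamma W^2}{4}=\frac{b^2}{V}\Big(\frac VW+\frac{W^2}{2V^2}\Big)\ge r, \label{eq:amgm}
\end{equation}
and the two sides are asymptotically equal if and only if $W\sim V$.

\smallskip\noindent\textit{Step 1: Upper bound.}
Put $\epsilon:=b^2/V$.
Let $Q^\circ$ be the law of $\xi h$, where $\xi=b$ with probability $1-\epsilon$ and $\xi=-b(1-\epsilon)/\epsilon$ otherwise.
Then $\E\xi=0$, $\E\xi^2\le V$ and $F_o\le-\log(1-\epsilon)$.
For sound $x$,
\[
|X_x|\le V|a_x\cdot h|/|b|=(2|j_x|/|b|)^{1/3},
\]
which is bounded by (iii).
Since $(a_x\cdot h)^4=\Gamma^{4/3}|j_x|^{4/3}$, Proposition~\ref{prop:upper} gives
\[
\sum_{x\in\cX}F_x\le\frac{V^2}{4}\sum_{x\in\cX}(a_x\cdot h)^4(1+C|j_x|^{2/3})=\frac{\Gamma V^2}{4}\big(1+C\Gamma^{1/3}\|j\|_2^2\big).
\]
By (iii) and \eqref{eq:amgm}, $\cR(Q^\circ)\le(1+o(1))r$.

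\smallskip\noindent\textit{Step 2: Thresholds.}
Let $Q$ be any sequence with $R:=\cR(Q)\le(1+o(1))r$.
Put $X_o:=\xi-b$, so that $F_o$ is the value of $F$ at the law of $X_o$.
In particular $\xi\to b$ in probability, by \eqref{eq:weak}.
Write $x\to x'$ if $x'$ is one of the sensors used to represent the sound sensor $x$ in (iv); no arrows involve $o$.
For every sensor, define
\[
\tau_x^{-8}:=\sum_{k\ge0}6^{-k}\sum_{x_0\to\cdots\to x_k=x}(F_{x_0}+R/m)\ \ge F_x .
\]
At most $3^k$ paths of length $k$ start at any sensor, so $\sum_x\tau_x^{-8}\le4R$.
Hence $\min_x\tau_x\to\infty$ and $\sum_x\tau_x^{-10}=o(R)$.
The definition also gives
\begin{equation}
x\to x'\quad\Longrightarrow\quad\tau_{x'}\le6^{1/8}\tau_x<\tfrac43\tau_x. \label{eq:slow}
\end{equation}

\smallskip\noindent\textit{Step 3: Lower bound.}
Fix $c\in\{1/4,1\}$.
Let $\bar X_x:=X_x1_{\{|X_x|\le c\tau_x\}}$, and let $N_c$ count the sensors, including $o$, with $|X_x|>c\tau_x$.
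Put $\epsilon_c:=Q(N_c\ge1)$.
Summing Proposition~\ref{prop:lower} over all sensors gives
\begin{equation}
\frac12\sum_x(\E\bar X_x)^2+\frac14\sum_x(\E\bar X_x^2)^2+\E N_c\le(1+o(1))R. \label{eq:budget}
\end{equation}
Define
\[
Y:=\sum_{x\in\cX}j_x\bar X_x-\bar X_o,\qquad W:=\Big\{\frac1\Gamma\sum_{x\in\cX}(\E\bar X_x^2)^2\Big\}^{1/2}.
\]
The variable $Y$ has three properties.
By \eqref{eq:current}, $Y=b$ on $\{N_c=0\}$.
By \eqref{eq:budget}, the Cauchy--Schwarz inequality and (iii), $(\E Y)^2=O\{(1+\|j\|_2^2)R\}=o(1)$.
By H\"older's inequality, \eqref{eq:current} and $\E\bar X_o^2\to0$, we have $\|Y\|_{L^2}\le\sqrt W+o(1)$.

Since $\epsilon_c\to0$, the first two properties give $\E[Y;N_c\ge1]\to-b$.
The third and the Cauchy--Schwarz inequality then give $\epsilon_cW\ge b^2-o(1)$.
Returning to \eqref{eq:budget},
\[
(1+o(1))R\ \ge\ \E N_c+\frac{\Gamma W^2}4\ \ge\ \epsilon_c+\frac{\Gamma W^2}4\ \ge\ (1-o(1))\Big(\frac{b^2}W+\frac{\Gamma W^2}4\Big).
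\]
By \eqref{eq:amgm}, $R\sim r$, and so $\cR_\star\sim r$.
All terms of this chain are asymptotic to $r$.
Hence, for both values of $c$,
\begin{equation}
W\sim V,\qquad \E N_c\sim\epsilon_c\sim b^2/V. \label{eq:tight}
\end{equation}

\smallskip\noindent\textit{Step 4: The excursion occurs at the faulty sensor.}
Let $S:=\{|X_x|\le\tau_x\text{ for all }x\in\cX\}$ and $\Qt:=Q(\cdot\,|S)$.
Suppose that $|X_x|>\tau_x$ for a sound $x$.
By (iv) and \eqref{eq:slow}, another sound sensor has $|X_{x'}|>\tau_x/3>\tau_{x'}/4$.
Thus $N_{1/4}\ge2$ on $S^c$, and \eqref{eq:tight} gives
\[
Q(S^c)\le\E N_{1/4}-\epsilon_{1/4}=o(1/V).
\]
From now on take $c=1$.
Then $|\E[Y;S^c]|\le Q(S^c)^{1/2}\|Y\|_{L^2}\to0$.
On $S$ we have $\xi=Y+\bar X_o$, so $\E[\xi;S]\to0$.
On $\{N_1=0\}\subset S$ we have $\xi=b+\bar X_o$, so $\E[\xi;S\cap\{N_1\ge1\}]\to-b$.
By the Cauchy--Schwarz inequality and \eqref{eq:tight},
\[
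\E_{\Qt}\xi^2\ge(b^2-o(1))/\epsilon_1=(1-o(1))V .
\]
On the other hand, under $\Qt$ we have $\cE(\vartheta)\le Q(S)^{-2}\Gamma W^2\sim\Gamma V^2$.
Proposition~\ref{prop:rigid} now gives $\E_{\Qt}\xi^2\sim V$ and $\cE(\zeta)=o(\Gamma V^2)$, and with it the bound on $\ell\cdot\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\label{app:low}

Functions on $\Lambda$ are extended by zero, sums over $e$ run over all edges of $\Z^D$, and $\ell_u$ is the coordinate vector with $\ell_u\cdot\theta=\theta_u$.
Truncating a function to $[0,1]$ does not increase any $|\nabla_ev|$.
By uniqueness of $h$, therefore, $0\le h\le1$ in every dimension.

\subsubsection{Verifying the Conditions}

The first estimate is a discrete form of Morrey's inequality, proved here for completeness.

\begin{proposition}[Lattice capacities]\label{prop:morrey}
Let $D\in\{2,3,4\}$.
Then $\Gamma\le C\gamma(L)$ and, for $u\in\Lambda$, $\Gamma(\ell_u)\ge c\gamma(L)$.
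If also $u\neq0$, then $\Gamma(\ell_u-\ell_0)\ge c\gamma(|u|)$.
\end{proposition}

\begin{proof}
For the upper bound, use $v(u)=(1-|u|/L)_+$ if $D\le3$, and $v(u)=\{1-\log(1+|u|)/\log(1+L)\}_+$ if $D=4$.
The lower bounds follow, on taking $u'\notin\Lambda$ or $u'=0$, from the inequality
\begin{equation}
|v(u)-v(u')|^4\le\frac{C}{\gamma(\rho)}\sum_e|\nabla_ev|^4,\qquad 1\le|u-u'|\le\rho . \label{eq:morrey}
\end{equation}
To prove it, let $v_k(u)$ be the average of $v$ over $u+\{0,\dots,2^k-1\}^D$.
For $|z|\le2^k$, sum the differences of $v$ along the translates of a shortest path from $0$ to $z$.
This writes $v_k(u+z)-v_k(u)$ as a combination of the $\nabla_ev$, over edges within distance $2^{k+1}$ of $u$, with coefficients of size at most $D2^{k(1-D)}$.
Each $v_{k+1}(u)-v_k(u)$ is an average of such differences.
If $K$ is the least integer with $2^K\ge\rho$, then $v_K(u')-v_K(u)$ is also such a difference.

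Telescoping at $u$ and at $u'$ gives $v(u)-v(u')=\sum_e(c_e+c'_e)\nabla_ev$.
Here $|c_e|\le C\{1+\mathrm{dist}(e,u)\}^{1-D}$, $c_e$ vanishes beyond distance $4\rho$ from $u$, and $c'_e$ satisfies the same conditions with respect to $u'$.
Thus
\[
\sum_e|c_e+c'_e|^{4/3}\le C\sum_{1\le i\le4\rho+1}i^{-(D-1)/3}\le C\gamma(\rho)^{-1/3},
\]
and H\"older's inequality gives \eqref{eq:morrey}.
\end{proof}

\begin{proposition}[Spreading on the lattice]\label{prop:spread}
Let $D\in\{2,3,4\}$. Then $\|j\|_\infty\le1$, and $\Gamma^{1/3}\|j\|_2^2\to0$ as $L\to\infty$.
\end{proposition}

\begin{proof}
Put $f:=\Gamma^{-1/3}h$.
Then $j_e=(\nabla_ef)^3$ and $\sum_e|\nabla_ef|^4=f(0)=\Gamma^{-1/3}\to\infty$.
By \eqref{eq:current},
\begin{equation}
\sum_e(\nabla_ef)^3\,\nabla_ev=v(0)\qquad\text{whenever $v$ vanishes outside }\Lambda. \label{eq:euler}
\end{equation}
For $0\le\alpha\le\beta$, take $v=\min\{\max(f,\alpha),\beta\}-\alpha$.
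Every term in \eqref{eq:euler} is then non-negative.
So the sum of $|\nabla_ef|^4$ over the edges whose two end values lie in $[\alpha,\beta]$ is at most $\beta-\alpha$.
Applied to a single edge, this gives $|\nabla_ef|\le1$, which is the first claim.
The oscillation of $f$ on a cube $u+\{0,\dots,k\}^D$ is therefore at most $Dk$.
Consequently, the sum of $|\nabla_ef|^4$ over the edges of the cube is at most $Dk$.

Fix $k\ge1$, and let $\bar f(u)$ be the average of $f$ over $u+\{0,\dots,k-1\}^D$.
Then $|\bar f-f|\le Dk$, and Jensen's inequality gives
\[
|\nabla_e\bar f|\le\delta:=(Dk^{1-D})^{1/4},\qquad \sum_e|\nabla_e\bar f|^4\le f(0).
\]
The function $v:=(\bar f-Dk)_+$ obeys the same two bounds, vanishes outside $\Lambda$, and has $v(0)\ge f(0)-2Dk$.
By \eqref{eq:convex} and \eqref{eq:euler},
\[
f(0)\ge\sum_e|\nabla_ev|^4\ge f(0)+4\{v(0)-f(0)\}+\frac13\sum_e|\nabla_e(v-f)|^4 ,
\]
so $\sum_e|\nabla_e(v-f)|^4\le24Dk$.
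If $|\nabla_ef|>2\delta$, then $|\nabla_ef|^6\le|\nabla_ef|^4\le16|\nabla_e(v-f)|^4$.
Splitting the edges according to this condition,
\[
\Gamma^{1/3}\|j\|_2^2=\frac1{f(0)}\sum_e|\nabla_ef|^6\le4\delta^2+\frac{384Dk}{f(0)} .
\]
Let $L\to\infty$ and then $k\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Proposition~\ref{prop:morrey} gives $\Gamma\asymp\gamma(L)\to0$ and $\Gamma/\Gamma(\ell_u)\le C$.
Applying \eqref{eq:morrey} to $h$ gives \eqref{eq:hlower}.
Part (a) now follows from case (a) of Theorem~\ref{thm:centred}, with $\ell=\ell_u$.

For part (b), condition (iii) of Theorem~\ref{thm:biased} is Proposition~\ref{prop:spread}.
Condition (iv) holds because the differences around a unit square sum to zero, and edges that do not meet $\Lambda$ have difference zero.
Taking $\ell=\ell_u$ in that theorem gives the standard deviations.
Next let $0<|u|\le\rho_L$, so that $\gamma(|u|)\ge c\gamma(L)^{1/3}$.
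Since $\zeta_0=0$, the choice $\ell=\ell_u-\ell_0$ gives
\[
\|\vartheta_u-\xi h(u)\|_{L^2(\Qt)}^4=o\big(V^2\Gamma/\gamma(|u|)\big)=o\big(\gamma(L)^{1/3}/\gamma(|u|)\big)=o(1).
\]
On this range, $h(u)\to1$ uniformly by \eqref{eq:hlower}.
As $\xi\to b$ in probability, (b) follows.

It remains to treat $\QP$.
Let $r:=\min(1,\cR_\star)\ge c\gamma(L)$.
Then $m/r\le CL^4(\log L)^3$ and $nr^2\to\infty$, so Theorem~\ref{thm:sample}(b) applies, with a smaller value of $\eta$.
Take $Q^\circ$ from Step 1 of the proof of Theorem~\ref{thm:centred} or~\ref{thm:biased}, and smooth it as in \eqref{eq:smooth} with $\delta=L^{-D-5}$.
Here $K=O(L)$ and $\|a_x\|_1\le2$, so the risk increases by $O(L^{-4})=o(r)$.
Since $0\le h\le1$,
\[
\KLD(Q'\|Q_0)\le CL^D(\log L+\E_{Q^\circ}\xi^2).
\]
In both cases $\E_{Q^\circ}\xi^2/r\le C/\gamma(L)$.
Hence $\KLD(Q'\|Q_0)/(nr)\le CL^{-\eta}(\log L)^4\to0$, and $\cR(\QP)\le(1+o_P(1))\cR_\star$.
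\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}
\label{app:high}

\begin{proof}
For $D\ge5$ and finitely supported $v$, the Sobolev inequality, applied to the multilinear interpolant of $v$, gives
\begin{equation}
\|v\|_{4D/(D-4)}^4\le C\sum_e|\nabla_ev|^4 . \label{eq:sobolev}
\end{equation}

(a) By convexity, $\cR(\delta_{\theta_\star})=\KLD(\phi*\nu\|\phi)\le\E Z^2/2$.
For $X\sim\mu$, we have $\int e^{-y^2/2}(\phi*\mu)(y)\dd y=2^{-1/2}\E e^{-X^2/4}$.
Pinsker's inequality therefore gives
\[
\E\min(X^2,1)\le C\,\E[1-e^{-X^2/4}]\le C\sqrt{F(\mu)} .
\]
Put $v(u):=\|\min(|\vartheta_u|,1)\|_{L^2(Q)}$.
By the triangle inequality, $|\nabla_ev|\le\|\min(|X_e|,1)\|_{L^2(Q)}$, so $\sum_e|\nabla_ev|^4\le C\cR(Q)$.
Now \eqref{eq:sobolev} gives the stated inequality.
The claim about $\QP$ follows from Theorem~\ref{thm:sample}(b) with $r=1$, using \eqref{eq:smooth} with $Q^\circ=\delta_{\theta_\star}$ and $\delta=L^{-D-5}$.

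(b) The indicator of the origin shows that $\Gamma\le2D$, and \eqref{eq:sobolev} shows that $\Gamma(\ell_u)\ge c$ for all $u$.
The standard deviations then follow from case (b) of Theorem~\ref{thm:centred}.
For $t>0$, every connected component of $\{h\ge t\}$ contains the origin.
Otherwise, replacing $h$ on that component by its largest value on the outer boundary would strictly reduce $\sum_e|\nabla_eh|^4$.
Hence, if $h(u)>0$, the set $\{h\ge h(u)\}$ has at least $|u|$ points.
By \eqref{eq:sobolev}, $h(u)^4|u|^{(D-4)/D}\le C\Gamma$, which completes the proof.
\end{proof}

\end{document}
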